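# The Cost of Compatibility under Random Classification Noise: Nearly Tight Conditional Bounds for Two-Sided Disjunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to find an accurate two-sided disjunction that is compatible with a polynomial-size random pool. Every member of the pool carries one label, flipped with probability $\alpha$. At $\alpha=0$ the task is trivial. For every fixed $0<\alpha<1/2$, we show that it has no polynomial-time algorithm unless $\mathbf{NP}=\mathbf{RP}$. Under randomized Gap-ETH, targets with $k$ non-indicators require time $2^{\Omega(\alpha k/\log^{10}(1/\alpha))}$ up to polynomial factors, even if $\Omega_\alpha(k)$ examples may be left incompatible. Under this hypothesis, the restriction $k=O(\log n)$ of Balcan, Berlind, Ehrlich and Liang is therefore necessary even with unlimited label queries to the pool. For large enough pools in which all non-indicators are frequent, we nearly match both the time and the number of incompatible examples.

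## 1. Finding a Compatible Hypothesis from Noisy Labels

The following results determine, under standard complexity hypotheses, how far Theorem 7 in the supplement of Balcan et al. (2013) can be improved. We begin with the setting.

An example is a subset of $n$ variables. A *two-sided disjunction* is a pair $h=(h_+,h_-)$ of disjoint sets of variables, called its positive and negative *indicators*. The remaining variables are *non-indicators*. We say $h$ is *compatible* with $x$ if $x$ meets exactly one of $h_+,h_-$, and then $h(x)$ is the corresponding sign. On other examples $h$ predicts by any fixed rule.

The target $h^*$ is compatible with every example in the support of a distribution $D$. It has at most $k$ non-indicators, each of which appears with probability at least $\epsilon_0$. We write $d(h,h^*)=\Pr_D[h(x)\ne h^*(x)]$.

The learner receives a pool $U$ of $m$ independent examples. Each member has one label, flipped independently with probability $\alpha$, a rational constant in $(0,1/2)$. Repeated examples count as different members. We write $H$ for binary entropy and $\log$ for $\log_2$.

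Balcan et al. find an accurate hypothesis compatible with all of $U$, in polynomial time when $k=O(\log n)$. Their NP-hardness result (Theorem 4) does not show that this restriction is needed once labels can be queried, because it relies on missing labels. Given all the true labels, one can let $h_+$ be the variables occurring only in positive examples, and define $h_-$ symmetrically. Their noise-tolerant active learner handles every $k$, but it discards part of the pool and does not promise compatibility with all of it.

We show that noise alone restores the hardness. To cover semi-supervised and active learners together, we reveal every label.

**Definition.** Fix an efficiently computable pool size $m=m(n)$ with $n\le m\le n^{O(1)}$. An *$r$-fitter* is an algorithm that receives $k$, the pool $U$ with all its noisy labels, and a further noisy labeled sample $L$ of size $\lfloor m/\sqrt n\rfloor$. Whenever $\epsilon_0\ge1/4$, it outputs with probability at least $1/2$ a two-sided disjunction $h$ that has $d(h,h^*)\le1/5$ and is incompatible with at most $r$ members of $U$.

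For large $n$, Algorithm 7 of Balcan et al. is a $0$-fitter with $m=\Theta(n^2\log n)$. Our results are as follows. The upper bounds require $m\ge Cn\log n$ for a constant $C$, and $\delta>0$ is an arbitrary constant.

| Quantity | Lower bound (randomized Gap-ETH) | Upper bound |
|---|---|---|
| Time of a $0$-fitter, up to $\mathrm{poly}(n)$ | $2^{\Omega(\alpha k/\log^{10}(1/\alpha))}$ (Theorem 2) | $2^{(H(\alpha)+\delta)k}$ (Theorem 3) |
| Least $r$ achievable in polynomial time | $\Omega_\alpha(k)$ (Theorem 2) | $O_\alpha(k\log n)$ (Theorem 4) |

Since $H(\alpha)=O(\alpha\log(1/\alpha))$, the exponents agree up to a factor polylogarithmic in $1/\alpha$. We do not close that gap for random pools. For pools chosen by an adversary, the exponent $H(\alpha)$ is optimal under randomized SETH (Theorem 5). Polynomial-time $0$-fitters are already excluded by $\mathbf{NP}\ne\mathbf{RP}$ (Theorem 1).

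**Earlier Work:** Efficient learning of two-sided disjunctions was posed by Blum & Balcan (2007). Angluin & Laird (1988) learned ordinary disjunctions under random classification noise. Their hardness result for minimizing disagreements uses worst-case labels.

The closest work on random hints concerns algorithms with predictions. Attias et al. (2025) show under ETH that 3-SAT stays hard when a sufficiently small fraction of a solution is revealed. Belova et al. (2026) use noisy predictions to accelerate exponential algorithms. In our lower bounds the hints may be correct with any constant probability below one, and the constraints are themselves a random sample.

We borrow several techniques. Guessing labels inside a worst-case reduction appears in Blanc et al. (2025). Our hiding argument uses soft covering, as in wiretap coding (Wyner, 1975a;b). Lemma 2 adapts the random clause blocks and agreement arguments of Dinur & Manurangsi (2018) and Manurangsi (2020).

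## 2. Reducing to Poisson Samples

The following lemma lets a reduction impose some constraints outright, while other examples appear only a Poisson number of times.

A *frame* is a partition $V=V_+\cup V_-$ of the variables, together with a nonempty family $\mathcal C$ of *constraints*. Each constraint is a subset of $V_+$ or of $V_-$. A hypothesis *respects* the frame if $h_+\subseteq V_+$, $h_-\subseteq V_-$, and $h_+\cup h_-$ meets every constraint.

A *planting* consists of a target $h^*$ that respects the frame and has indicators of both signs, and a finite measure $\mu$ on examples compatible with $h^*$. We call $\mu(x)$ the *rate* of $x$ and write $\Lambda$ for the total rate. The *Poisson sample* $\Pi$ contains $\mathrm{Poi}(\mu(x))$ copies of each $x$, independently, with noisy labels. An *$r$-solution* is a hypothesis that respects the frame and is incompatible with at most $r$ members of $\Pi$.

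**Lemma 1.** *Suppose an $r$-fitter, with $r=r(k)$, runs in time $f(k)\,\mathrm{poly}(n)$. Then there is a procedure that takes a frame, $k$, $M$ and $\Pi$, and runs in time $f(k)\,\mathrm{poly}(M)$. For every planting with at most $k$ non-indicators and $|V|+|\mathcal C|+\Lambda+r\le M$, it returns an $r$-solution with probability at least $1/2-o(1)$ as $M\to\infty$.*

*Proof.* Add new positive indicators to $V_+$ until there are $n=M^4$ variables. Any larger $n$ would also work. Let $D_0$ put mass $1/3$ on the example $V_+$, mass $1/3$ on the example $V_-$, and the rest uniformly on $\mathcal C$. Set
$$D=(1-\Lambda/m)D_0+\mu/m.$$
Both $V_+$ and $V_-$ have mass at least $1/4$, so $\epsilon_0\ge1/4$.

The number of members of $U$ drawn from the second term is $\mathrm{Bin}(m,\Lambda/m)$. This is within total variation distance $\Lambda^2/m=o(1)$ of $\mathrm{Poi}(\Lambda)$. The sample $L$ contains such a draw with probability at most $\Lambda/\sqrt n=o(1)$.

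The frame determines the true labels on the support of $D_0$. The procedure therefore fills $\Pi$ up to size $m$ with noisy draws from $D_0$, shuffles the result, draws $L$ from $D_0$, and runs the fitter. It aborts if $|\Pi|>m$ or the time bound is exceeded. The simulated input is within distance $o(1)$ of a valid input.

By Chernoff and union bounds, with probability $1-o(1)$ each of $V_+$, $V_-$ and the constraints occurs more than $r$ times. A successful output $h$ is then compatible with all of them. Since $d(h,h^*)\le1/5$, it labels $V_+$ and $V_-$ correctly, which forces $h_+\subseteq V_+$ and $h_-\subseteq V_-$. Removing the added variables gives an $r$-solution. □

We will also use an elementary fact. The *blocker* of a family $\mathcal P$ of subsets of a ground set consists of all subsets that meet every member of $\mathcal P$. A set meets every member of the blocker if and only if it contains a member of $\mathcal P$. Indeed, if it contains none, then its complement belongs to the blocker.

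All distributions sampled by our reductions can be approximated efficiently to any required exponential precision, so we ignore rounding.

## 3. Finding a Compatible Hypothesis under Noise is NP-hard

Here we show that any constant noise rate makes the problem hard. The key idea is to hide one positive example among many negative ones. The rates are chosen so that every negative example appears, yet many of them appear only with flipped labels.

Throughout the lower bounds, let $\theta=(\alpha/(1-\alpha))^2<1$.

**Theorem 1.** *For every fixed $\alpha\in(0,1/2)$, a polynomial-time $0$-fitter implies $\mathbf{NP}=\mathbf{RP}$.*

*Proof.* **Construction:** Let $\varphi$ be a 3-CNF formula on $N$ Boolean variables. Set $\lambda=(8/\alpha)\ln N$ and $w=\lceil e^{\lambda(1-\alpha/2)}\rceil$.

For each literal $z$, put $z,u_{z,1},\dots,u_{z,w}$ in $V_-$ and $v_{z,1},\dots,v_{z,w}$ in $V_+$. The constraints are the clauses of $\varphi$ and, for each complementary pair $z,\bar z$, the set $\{v_{z,i},v_{\bar z,i}:i\le w\}$. Write $e_{z,i}=\{z,u_{z,i},v_{z,i}\}$.

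Draw a sample $\Pi_0$ by treating every $e_{z,i}$ as a negative example of rate $\lambda$, with noise $\alpha$. Run the procedure of Lemma 1 on $\Pi_0$ with $k=|V|$. This takes polynomial time.

**Comparing with a Planting:** Suppose $\varphi$ has a satisfying assignment. For each false literal $z$, choose a uniform index $i(z)$. Let $h_+^*$ consist of the variables $v_{z,i(z)}$. Let $h_-^*$ consist of the true literals and all $u$-variables except the $u_{z,i(z)}$. Give each positive example $e_{z,i(z)}$ rate $\lambda\alpha/(1-\alpha)$. All other $e_{z,i}$ are negative and have rate $\lambda$. This is a planting.

For both kinds of example, the number of copies labeled $+$ is $\mathrm{Poi}(\lambda\alpha)$. The number labeled $-$ has mean $\lambda(1-\alpha)$ for a negative example and $\theta\lambda(1-\alpha)$ for a positive one. Under the negative law, the likelihood ratio thus has second moment
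$$\exp\big(\lambda(1-\alpha)(1-\theta)^2\big)\le e^{\lambda(1-\alpha)}.$$

For a false literal, the likelihood ratio of all its data is an average of $w$ independent such ratios. Its variance is at most $e^{\lambda(1-\alpha)}/w\le N^{-4}$, so the total variation distance is at most $N^{-2}$. Summing over false literals, $\Pi_0$ is within $1/N$ of the planted sample. The procedure therefore finds a $0$-solution for $\Pi_0$ with probability at least $1/2-o(1)$.

**Recovering an Assignment:** Some $e_{z,i}$ is absent from $\Pi_0$ with probability at most $2Nwe^{-\lambda}=o(1)$. Suppose all are present, and let $h$ be a $0$-solution.

Each complementary pair contains a literal $z$ with some $v_{z,i}\in h_+$. Compatibility with $e_{z,i}$ gives $z\notin h_-$. So the literals in $h_-$ include no complementary pair, and they meet every clause. They extend to a satisfying assignment, which we check before accepting. □

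## 4. Bounding the Running Time from Below

The preceding reduction uses $N^{\Theta(1/\alpha)}$ non-indicators. To obtain a nearly optimal exponent, we must reduce this to about $N/\alpha$. We use the following standard bounded-occurrence form of the hypothesis of Dinur (2016) and Manurangsi & Raghavendra (2017).

**Randomized Gap-ETH.** *There are constants $\sigma,\gamma\in(0,1)$ and $\Delta$ with the following property. Consider 3-CNF formulas with $N$ clauses, in which each variable occurs at most $\Delta$ times. No bounded-error algorithm running in time $O(2^{\sigma N})$ distinguishes satisfiable formulas from those in which every assignment falsifies more than $\gamma N$ clauses.*

The first subsection turns a formula into a hitting set problem. The second hides a small hitting set in the label noise.

### 4.1. Hitting Sets over a Small Universe

We need a large gap and a universe of linear size. The number of sets may be subexponential, since constraints do not contribute to $k$.

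**Lemma 2.** *There is a constant $c_0=c_0(\gamma)\ge1$ such that the following holds for every fixed integer $\rho\ge1$, with $\tau=512\rho$. In randomized time $2^{o(N)}$ one can map a formula as above to a family $\mathcal K$ of subsets of a universe $Z$, where $N\le|Z|\le c_0\rho^5N$. With probability $1-o(1)$:*

1. *if the formula is satisfiable, then $\mathcal K$ has a hitting set of size exactly $|Z|/\tau$;*
2. *if $\mathcal K$ has a hitting set of size at most $\rho|Z|/\tau$, then some assignment falsifies at most $\gamma N$ clauses.*

*Proof.* **Construction:** Set
$$q=8\rho,\quad \beta=\frac1{4q^2},\quad \eta=\frac\gamma{20},\quad \xi=\frac{\eta\beta^2}2,\quad b=\left\lceil\frac1\xi\ln\frac1\eta\right\rceil=O(\rho^4).$$
Create $K=\lceil N^{1/3}\rceil$ left blocks and $K$ right blocks. Each clause chooses a sequence of $b$ left blocks and a sequence of $b$ right blocks, uniformly and independently, and joins all of them.

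With probability $1-o(1)$, each block has at most $2bN/K$ clauses, and hence at most $\ell=\lceil6bN/K\rceil$ variables. A *value* of a block is an assignment to its variables that satisfies its clauses, padded with zeros to length $\ell$.

Choose a uniformly random map $\mathrm{Enc}:\{0,1\}^\ell\to[\tau]^\ell$, and regard each image as an $\ell$-element subset of $[\ell]\times[\tau]$. With probability $1-o(1)$, the images of any $q$ distinct strings cover more than $q\ell/2$ elements. To see this, expose their $q\ell$ symbols in order. Each repeats an earlier element with conditional probability at most $q/\tau=1/64$. A union bound gives failure probability at most $2^{q\ell}\cdot2^{q\ell}\cdot64^{-q\ell/2}=2^{-q\ell}$.

Let $Z$ contain one copy of $[\ell]\times[\tau]$ for each block, so that $|Z|=2K\ell\tau=O(\rho^5N)$. For each left block and each right block, consider the pairs of values that agree on their shared variables. The two encodings of such a pair form a subset of the two corresponding copies. Add the blocker of this family, taken within those two copies, to $\mathcal K$. The construction takes time $2^{O(N^{2/3})}$.

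Encoding the restrictions of a satisfying assignment gives a hitting set of size $2K\ell$. This proves the first claim.

**Finding Many Agreeing Pairs:** Let $W$ be a hitting set of size at most $2\rho K\ell$. The *list* of a block consists of its values whose encodings lie in $W$. Every left list and right list contain an agreeing pair.

A block with at least $q$ listed values uses more than $4\rho\ell$ elements of $W$, so there are fewer than $K/2$ such blocks. If we pick a random value from each list, the expected fraction of agreeing left-right pairs is at least $\beta$. Fix values for which the bipartite graph of agreeing pairs has density at least $\beta$.

**A Property of All Dense Graphs:** Temporarily fix any bipartite graph $G$ on the blocks with density at least $\beta$, independently of the choices made by the clauses. Call an ordered pair of left blocks *bad* if it has fewer than $\xi K$ common neighbors.

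We apply dependent random choice (see Fox & Sudakov, 2011). The neighborhood $\Gamma$ of a random right block has $\mathbb E|\Gamma|^2\ge\beta^2K^2$, and contains at most $\xi K^2$ bad pairs in expectation. Hence some $\Gamma$ satisfies
$$|\Gamma|^2-\eta^{-1}\,\#\{\text{bad pairs in }\Gamma\}\ge\beta^2K^2/2.$$
Fix it. It has size at least $\beta K/2$, and at most an $\eta$ fraction of its pairs are bad.

The *representative* of a clause is the first of its left blocks that lies in $\Gamma$. For each variable $y$, fix a clause $C_y$ containing it. Call a clause $C$ *good* if it has a representative and, for each variable $y$ of $C$ with $C_y\ne C$:

- $C_y$ has a representative;
- some right block of $C$ is adjacent to the representatives of both $C$ and $C_y$.

A representative fails to exist with probability at most $e^{-\beta b/2}\le\eta$. Representatives of distinct clauses, when they exist, are independent and uniform in $\Gamma$. The right blocks of $C$ miss all common neighbors of a non-bad pair with probability at most $e^{-\xi b}\le\eta$. So $C$ fails to be good with probability at most $4\eta+3\eta+3\eta=\gamma/2$.

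The choices of one clause affect the status of at most $1+3\Delta$ clauses. By McDiarmid's inequality, more than $\gamma N$ clauses fail with probability $e^{-\Omega(N)}$. There are only $2^{K^2}=2^{o(N)}$ graphs. Thus, with probability $1-o(1)$, every graph of density at least $\beta$ has at least $(1-\gamma)N$ good clauses.

**Recovering an Assignment:** Apply this property to the graph of agreeing pairs. Give each $y$ its value in the representative of $C_y$, or an arbitrary value if there is no representative.

If $C$ is good, this assignment agrees on $C$ with the representative of $C$, because each common neighbor in the definition contains the variable in question. Hence every good clause is satisfied. □

### 4.2. Hiding a Hitting Set in the Noise

First, we replace the single hidden example of Section 3 by a hidden word from a random codebook. This provides exponentially many decoys with a linear number of variables. We make the codebook large enough that the noisy sample nearly conceals the word, but too small to contain a word whose examples are all absent. The noise opens a gap of order $\alpha$ between these two requirements on its rate.

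Second, we attach random elements of $Z$ to every example. The learner must make all examples of some word positive, so its negative indicators must avoid the attached elements. Only a small subset of $Z$ can do this.

**Theorem 2.** *Assume randomized Gap-ETH. There is a constant $c>0$ such that, for every fixed $\alpha\in(0,1/2)$, there is $\kappa=\kappa(\alpha)>0$ for which no $\kappa k$-fitter runs in time*
$$2^{c\alpha k/\log^{10}(1/\alpha)}\,\mathrm{poly}(n).$$

*Proof.* **Parameters:** Set
$$\rho=\lceil\ln(200/\alpha)\rceil,\qquad \zeta=e^{-\rho},\qquad g=\lceil10^5c_0\rho^5/\sigma\rceil.$$
Apply Lemma 2 to obtain $Z,\mathcal K,\tau$, and assume its conclusions hold. Reject if $\mathcal K$ contains the empty set. Call $W\subseteq Z$ *small* if $|W|\le\rho|Z|/\tau$, and *large* otherwise. It suffices to find a small hitting set whenever there is a hitting set $W^*$ of size $|Z|/\tau$.

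A *tag* is a sequence of $\tau$ elements of $Z$. A uniform tag avoids $W^*$ with the known probability $p=(1-1/\tau)^\tau\ge1/3$. It avoids a fixed large set with probability at most $\zeta$.

An *ordinary cell* receives $\mathrm{Poi}(1)$ negative examples, each with a uniform tag and a noisy label. For $g-1$ independent ordinary cells, with $n_i$ examples in cell $i$, define:

- $A$, the number of empty cells;
- $B$, the number of cells with exactly one example, whose label is flipped and whose tag avoids $W^*$;
- $Y=\sum_i\zeta^{n_i}$.

Let $a=\mathbb E\ln(1+A)$. Since $A\sim\mathrm{Bin}(g-1,1/e)$, we have $\mathbb E[1/(1+A)]\le e/g$. Moreover,
$$\ln\frac{1+A+B}{1+A}\ge\frac Bg,\qquad \mathbb EB=\frac{(g-1)p\alpha}{e}\ge\frac{g\alpha}{18},\qquad \ln\frac{1+Y}{1+A}\le\frac{g\zeta}{1+A}.$$
As $e\zeta\le\alpha/72$, it follows that
$$\mathbb E\ln(1+A+B)\ge a+\frac\alpha{18},\qquad \mathbb E\ln(1+Y)\le a+\frac\alpha{72}.\tag{1}$$

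Let $s$ be a sufficiently large constant, depending on $\alpha$ and $g$ but not on $N$. Set
$$w=\left\lceil e^{s(\ln g-a-\alpha/36)}\right\rceil,\qquad t=\left\lceil\frac{400|Z|}{s\alpha}\right\rceil.$$
For large $N$ we have $400|Z|\le ts\alpha\le401|Z|$.

**The Frame:** Put $Z$ in $V_-$ and make every member of $\mathcal K$ a constraint. Create $t$ *gadgets*, each an array of $s$ rows with $g$ cells per row. Each cell has its own variables $v\in V_+$ and $u\in V_-$.

A *word* selects one cell from each row, and we identify it with the set of its $v$-variables. Each gadget receives a codebook $\mathcal F$ of $w$ independent uniform words. Add the blocker of $\mathcal F$, taken within the gadget's $v$-variables, to the constraints. If $h$ respects the frame, then $h_-\cap Z$ hits $\mathcal K$, and $h_+$ contains a codeword of every gadget.

**The Planting:** In each gadget choose a uniform entry of the codebook. Call this word and its cells *secret*, and call the other cells ordinary. Let $h_+^*$ consist of the secret $v$-variables. Let $h_-^*$ consist of $W^*$ and the ordinary $u$-variables.

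An example in a cell consists of its two variables and the elements of a tag. An ordinary cell has total rate $1$ and uniform tags, and its examples are negative. A secret cell has total rate $p\alpha/(1-\alpha)$ and tags uniform among those avoiding $W^*$, and its examples are positive.

This is a planting whose number of non-indicators is at most
$$k:=tsg+|Z|\le2tsg=O(\rho^{10}N/\alpha).\tag{2}$$
The implied constant does not depend on $\alpha$. Set $\kappa=1/(8sg)$, so that $\kappa k\le t/4$.

**Every Solution Gives a Small Hitting Set:** Call a gadget *open* to $W$ if, for some codeword, all tags sampled in that word's cells avoid $W$. If $h$ is a $\kappa k$-solution, then all but $t/4$ gadgets are open to $h_-\cap Z$. We show that with probability $1-o(1)$ no large set has this property.

Let $A_j,B_j,Y_j$ be the quantities above for the ordinary cells of row $j$. Call a gadget *typical* if
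$$\sum_{j=1}^s\ln(1+Y_j)\le s(a+\alpha/60)$$
and its secret cells contain at least $s\alpha/4$ examples. The latter count has mean at least $s\alpha/3$. By (1) and the law of large numbers, a gadget is typical with probability at least $0.9$ when $s$ is large. Thus at least $3t/4$ gadgets are typical with probability $1-o(1)$.

Condition on the secret words, their positions in the codebooks, and all cell counts. The tags and the other codewords remain independent. Fix a large $W$ and a typical gadget.

The tags of the secret word all avoid $W$ with probability at most $(\zeta/p)^{s\alpha/4}\le e^{-s\alpha/4}$. For each other codeword, the probability is at most $\prod_j(1+Y_j)/g$. So for large $s$ the gadget is open with probability at most
$$e^{-s\alpha/4}+(w-1)e^{s(a+\alpha/60-\ln g)}\le e^{-s\alpha/4}+e^{-s\alpha/90}\le e^{-s\alpha/100}.$$

The gadgets are independent. Hence at least $t/2$ typical gadgets are open to $W$ with probability at most
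$$2^te^{-ts\alpha/200}\le e^{-ts\alpha/400}\le e^{-|Z|}.$$
A union bound over the $2^{|Z|}$ sets $W$ proves the claim. Consequently, on planted data, the procedure of Lemma 1 yields a small hitting set with probability at least $1/3$.

**Simulating the Sample:** We cannot sample the planted data without knowing $W^*$. Let $P$ be the law of the labeled data in one row, with a uniform secret cell. Let $R$ be the law obtained from $P$ by redrawing every tag uniformly. We can sample from $R$, since $p$ is known.

The reduction draws the codebooks and then draws every row from $R$, independently of the codebooks. Let $O$ denote the planted data of one gadget. Its marginal law is $P^{\otimes s}$. The relative entropy, in nats, of a planted gadget with respect to a simulated gadget is therefore
$$I(\mathcal F;O)+s\,\mathrm{KL}(P\|R).\tag{3}$$
We bound the two terms in turn.

**Information about the Codebook:** Let $P_y$ be the law of $O$ when the secret word is $y$, and let $y^*$ be the actual secret word. Every other codeword $y$ is uniform and independent of $(y^*,O)$, so $P_y(O)/P^{\otimes s}(O)$ has conditional mean one. By Jensen's inequality,
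$$I(\mathcal F;O)=\mathbb E\ln\left(\frac1w\sum_{y\in\mathcal F}\frac{P_y(O)}{P^{\otimes s}(O)}\right)\le\mathbb E\ln\left(1+\frac{P_{y^*}(O)}{wP^{\otimes s}(O)}\right).$$

Compare a secret cell with an ordinary one. For a tag that avoids $W^*$, the rates of label $+$ are equal, and the rates of label $-$ have ratio $\theta$. Other tags have rate zero in a secret cell. Up to a factor common to all cells, the likelihood that cell $i$ is the secret cell of its row is thus
$$\omega_i=\theta^{\#\{\text{labels }-\text{ in cell }i\}}\cdot\mathbf 1[\text{all tags in cell }i\text{ avoid }W^*].$$

We always have $\omega_i\le1$, and equality holds in the $A_j+B_j$ ordinary cells of row $j$ counted above. Therefore
$$\frac{P_{y^*}(O)}{P^{\otimes s}(O)}=\prod_{j=1}^s\frac{g\,\omega_{y_j^*}}{\sum_{i\in\text{row }j}\omega_i}\le\prod_{j=1}^s\frac g{1+A_j+B_j}.$$

Put $X=\sum_j\big(a+\alpha/36-\ln(1+A_j+B_j)\big)$. Its mean is negative by (1), and its variance is at most $s\ln^2g$. Hence
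$$I(\mathcal F;O)\le\mathbb E\ln(1+e^X)\le\ln2+\mathbb E\max(X,0)\le1+\sqrt s\ln g.\tag{4}$$

**Information in the Tags:** The numbers of labels of each sign in each cell have the same joint law under $P$ and $R$. Condition on these counts. Let $\pi_i$ be the posterior probability that cell $i$ is secret, and let $n_i$ be its total count.

The likelihood ratio of the tags under $P$ with respect to $R$ is
$$\sum_i\pi_i\,p^{-n_i}\,\mathbf 1[\text{all tags in cell }i\text{ avoid }W^*].$$
Under $R$ the summands are independent, and the variance of the sum is $\sum_i\pi_i^2(p^{-n_i}-1)$. Relative entropy is at most $\chi^2$-divergence. Writing $i^*$ for the secret cell, we get
$$\mathrm{KL}(P\|R)\le\mathbb E\sum_i\pi_i^2(p^{-n_i}-1)=\mathbb E\big[\pi_{i^*}(p^{-n_{i^*}}-1)\big].$$

Now $\pi_i$ is proportional to $p^{n_i}\theta^{\#\{\text{labels }-\text{ in cell }i\}}$. This weight is at most one, and equals one for an empty cell. So $\pi_{i^*}\le1/(1+A)$. Also, $A$ is independent of $n_{i^*}\sim\mathrm{Poi}(p\alpha/(1-\alpha))$. It follows that
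$$\mathrm{KL}(P\|R)\le\frac eg\left(e^{\alpha/(1-\alpha)}-1\right)\le\frac{11\alpha}g.\tag{5}$$

**Success Probability and Running Time:** For large $s$, (3)–(5) bound the relative entropy over all gadgets by
$$\frac{12ts\alpha}g\le\frac{5000|Z|}g\le\frac{\sigma N}{20}.$$
Running the procedure of Lemma 1 cannot increase relative entropy.

For any event $E$ and any laws $Q,Q'$, we have $\mathrm{KL}(Q\|Q')\ge Q(E)\ln(1/Q'(E))-\ln2$. So on simulated data we obtain a small hitting set with probability at least
$$\tfrac18e^{-3\sigma N/20}\ge\tfrac18\,2^{-\sigma N/4}.$$

Repeat the simulation $O(2^{\sigma N/4})$ times, and accept if some output is verified to be a small hitting set. By Lemma 2, this solves the gap problem with bounded error.

We may take $M=2^{o(N)}$ in Lemma 1. Since $\rho=O(\log(1/\alpha))$, (2) shows that each trial takes time $2^{\sigma N/4+o(N)}$ if $c$ is a sufficiently small constant independent of $\alpha$. The total time is $2^{\sigma N/2+o(N)}$, contradicting Gap-ETH. □

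**Corollary 1.** *Assume randomized Gap-ETH, fix $\alpha\in(0,1/2)$, and let $k(n)=\omega(\log n)$. There is no polynomial-time $0$-fitter, even for inputs restricted to $k\le k(n)$.*

*Proof.* In Lemma 1, pad to $n=\lceil2^{\nu N}\rceil$ variables. Choose the constant $\nu>0$ so small that one trial takes time $O(2^{\sigma N/4})$. By (2), $k=O(N)\le k(n)$ for large $N$, so the preceding reduction applies. □

## 5. Nearly Matching Algorithms

Here we show that the two bounds in Theorem 2 are close to optimal. Both algorithms read all the labels. Like Algorithm 7 of Balcan et al., they assign types by majority vote and then delete variables to separate opposite types. The difference is that a single noisy label guides each step.

Fix $\delta>0$ and constants $\alpha<\alpha'<\beta<1/2$ with $H(\beta)\le H(\alpha)+\delta$. Constants in this section may depend on these choices. Let $b=\lceil C_0\ln n\rceil$ for a large constant $C_0$. Call a variable *frequent* if it occurs in at least $b$ members of $U$. For now, let $U$ be any pool that is compatible with $h^*$, is fixed before the noise, and has all non-indicators frequent.

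First, we assign types while learning little about the noise. Make a *blurred* copy of the observed labels by flipping each with probability $1/2-\eta$. Here $\eta>0$ is a constant small enough that
$$\frac{\alpha(1/2+\eta)}{\alpha(1/2+\eta)+(1-\alpha)(1/2-\eta)}\le\alpha'.$$
The *type* of a frequent variable is the majority of the blurred labels of its examples.

A blurred label is correct with probability $1/2+\eta(1-2\alpha)$. By Hoeffding and union bounds, every frequent indicator gets its true sign with probability at least $0.99$. Condition on blurred labels for which this holds. The observed labels remain independent, and by Bayes' rule each is wrong with probability at most $\alpha'$.

Second, we look for conflicts. For a set $S$ of variables and a subset $F$ of $U$, form the commonality graph on the variables outside $S$. Two variables are adjacent if they occur together in a member of $U\setminus F$. A *conflict* is a path between frequent variables of opposite types whose interior variables are infrequent. Its *witness* is a member of $U\setminus F$ containing its first edge. We find conflicts and witnesses by a fixed graph search.

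Interior variables are indicators, so all examples along a conflict have the same true label. This gives the following fact.

> (∗) The endpoint whose type differs from the witness's true label is a non-indicator.

If there is no conflict, the frequent variables in each component share a type. Let $h_{S,F}$ give this sign to the whole component, using $+$ for components with no frequent variable. If $S$ contains only non-indicators, then $h_{S,F}$ is compatible with all of $U\setminus F$. It is also correct on each member of $U\setminus F$ that contains a frequent indicator. So it differs from $h^*$ on at most $nb+|F|$ members of $U$.

### 5.1. Exact Compatibility

With true labels, (∗) would resolve all conflicts in $k$ steps. We therefore enumerate the possible errors among the labels of at most $k$ witnesses. Below, $k_0$ is a sufficiently large constant.

**Algorithm 1** Finding a Compatible Hypothesis by Guessing the Noise

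```
Input: labeled pool U, parameter k
Compute the types and set F = ∅
for each J ⊆ [k] with |J| ≤ βk (each J ⊆ [k] if k ≤ k₀) do
    Set S = ∅
    while there is a conflict and |S| < k do
        Let its witness be the j-th distinct witness of this run
        Take its observed label, reversed if j ∈ J
        Add to S the endpoint whose type differs from this label
    if no conflict remains and h_{S,F} is compatible with U then
        Record h_{S,F}
Output: a recorded hypothesis with fewest mistakes on the observed labels
```

**Theorem 3.** *Suppose all non-indicators are frequent in $U$. Algorithm 1 runs in time $2^{(H(\alpha)+\delta)k}\,\mathrm{poly}(n,m)$. With probability at least $0.95$, its output is compatible with $U$ and differs from $h^*$ on $O(n\log n)$ members.*

*If instead $U$ is drawn from $D$ with $m\ge C(n/\epsilon+1/\epsilon_0)\log n$, for a large constant $C$, then with probability at least $0.9$ the output is compatible with $U$ and has $d(h,h^*)\le\epsilon$.*

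*Proof.* **Finding a Good Candidate:** Consider the run that uses the true labels. By (∗), it deletes only non-indicators and resolves all conflicts within $k$ steps. Its witnesses are determined by $U$, $h^*$ and the blurred labels. For $k>k_0$, Hoeffding's inequality shows that at most $\beta k$ of their observed labels are wrong, with probability at least $0.99$. Some $J$ then reproduces this run. It records a hypothesis differing from $h^*$ on at most $nb$ members.

**Choosing among Candidates:** Here we use the unconditioned noise. Suppose $h$ differs from $h^*$ on $j$ members. Except with probability $e^{-(1-2\alpha)^2j/8}$, it makes at least $(1-2\alpha)j/2$ more observed mistakes than $h^*$. There are $3^n$ hypotheses. So with probability at least $0.99$, this holds for all of them with $j\ge C_1n$, where $C_1$ is a constant. The output makes at most $nb$ more observed mistakes than $h^*$, so it has $j=O(n\log n)$.

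**Generalization Error:** For a random pool of the stated size, Chernoff and union bounds give two facts with probability at least $0.98$. All non-indicators are frequent, and every $h$ with $d(h,h^*)>\epsilon$ differs from $h^*$ on at least $\epsilon m/2$ members. For large $C$, the output is not such an $h$.

**Running Time:** There are $O(2^{H(\beta)k})$ runs, each taking polynomial time. □

### 5.2. Near Compatibility in Polynomial Time

To avoid enumeration, we set witnesses aside and delete a variable only after enough evidence has accumulated against it.

**Algorithm 2** Finding a Nearly Compatible Hypothesis

```
Input: labeled pool U
Compute the types, set S = F = ∅, and set all scores to 0
while there is a conflict do
    Add its witness x to F
    Add 1 − β to the score of the endpoint whose type
        differs from the observed label of x
    Subtract β from the score of the other endpoint
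    Add to S any variable whose score is at least b
Output: the hypothesis h_{S,F}
```

**Theorem 4.** *Algorithm 2 runs in polynomial time. If $U$ is drawn from $D$ with $m\ge C(n/\epsilon+1/\epsilon_0)\log n$, then with probability at least $0.9$ its output has $d(h,h^*)\le\epsilon$ and is incompatible with $O(k\log n)$ members of $U$.*

*Proof.* As before, we may assume that all non-indicators are frequent and all frequent indicators have the correct type.

**Retaining the Indicators:** Each step uses a new observed label. By (∗), an indicator's score increases only when that label is wrong, which has conditional probability at most $\alpha'$. Let $\lambda=8(\beta-\alpha')$. By Hoeffding's lemma, $e^{\lambda\cdot\text{score}}$ is a supermartingale. So the score ever reaches $b$ with probability at most $e^{-\lambda b}\le0.01/n$. With probability at least $0.99$, no indicator is deleted.

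**Bounding the Number of Steps:** The total score of the non-indicators starts at zero and never exceeds $k(b+1)$. If both endpoints are non-indicators, a step increases it by exactly $1-2\beta$. Otherwise, by (∗), its expected increase is at least $1-\alpha'-\beta\ge1-2\beta$. Thus
$$\mathbb E|F|\le\frac{k(b+1)}{1-2\beta},$$
and Markov's inequality gives $|F|=O(k\log n)$ with probability at least $0.99$.

**Generalization Error and Running Time:** The output is compatible with $U\setminus F$ and differs from $h^*$ on $O(n\log n)$ members. The error bound follows as in Theorem 3. There are at most $m$ steps, each taking polynomial time. □

## 6. The Exponent $H(\alpha)$ is Optimal for Arbitrary Pools

The first guarantee of Theorem 3 does not require a random pool. The following theorem shows that its exponent cannot be lowered in that generality. Randomized SETH states that for every $\nu>0$ there is a $q$ such that $q$-SAT on $N$ variables has no bounded-error $O(2^{(1-\nu)N})$-time algorithm. The equal-weight encoding below follows Cygan et al. (2016).

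**Theorem 5.** *Assume randomized SETH, and fix $\alpha\in(0,1/2)$ and $0<\delta<H(\alpha)$. Consider pools with $m\ge n^2$ that are compatible with $h^*$, are fixed before the noise, and have each non-indicator in at least $m/4$ members. No algorithm running in time $2^{(H(\alpha)-\delta)k}\,\mathrm{poly}(n,m)$ finds, on every such pool and with probability at least $1/2$, a compatible hypothesis that agrees with $h^*$ on at least $4m/5$ members.*

*Proof.* **Construction:** Divide the $N$ variables of a $q$-CNF formula into groups of a large constant size $\ell$. Encode the assignments of each group injectively by strings of even length $\ell+O(\log\ell)$ with equally many zeros and ones. We can choose $\ell$ independently of $q$ so that the total number of positions is $k\le(1+\delta/2)N+O(1)$. For each position $j$, create variables $v_j\in V_+$ and $u_j\in V_-$.

For each clause, call a string on the positions of its groups *valid* if it encodes an assignment satisfying the clause. As constraints, take the blocker of the sets $\{v_j:y_j=1\}$ over valid $y$, and the blocker of the sets $\{u_j:y_j=0\}$ over valid $y$. Both are taken within these positions, so they have constant size.

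The pool contains each constraint once and each pair $\{u_j,v_j\}$ once. It also contains enough copies of $V_+$ and $V_-$ that each makes up at least a quarter of the pool and $m\ge n^2$.

**Correctness:** An encoded satisfying assignment $y$ gives the target $h^*_+=\{v_j:y_j=1\}$, $h^*_-=\{u_j:y_j=0\}$, which has $k$ non-indicators.

As in Lemma 1, a successful output respects the frame. It contains exactly one variable of each pair, and so defines a string. On the positions of each clause, this string lies coordinatewise above one valid string and below another. All valid strings have equal weight, so the three coincide. The output therefore encodes a satisfying assignment.

**Guessing the Labels:** We know the true labels of all members except the $k$ pairs. Give the pairs uniformly random labels, and simulate the noise elsewhere.

With probability $1-o(1)$, the true noise on the pairs is a pattern whose individual probability is at most $2^{-(H(\alpha)-o(1))k}$. These patterns account for success probability at least $1/2-o(1)$, and our simulation gives each of them probability $2^{-k}$. So one trial succeeds with probability at least $2^{-(1-H(\alpha)+o(1))k}$.

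Repeating the trial and checking the outputs solves $q$-SAT in time
$$2^{(1-\delta+o(1))k}\le2^{(1-\delta/2+o(1))N}$$
for every $q$, contradicting SETH. □
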